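\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\val}{\mathrm{val}}

\title{Great Exploration Is Undecidable:\\ Verifying Concentrability in Batch Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for batch reinforcement learning (RL) have long rested on concentrability: no non-stationary policy, at any step, may visit a state-action pair more than $C$ times as often as the data does. Methods that filter out poorly supported pairs replace this with a bound $U$ on the visitation densities themselves. Concentrability has been called hard to verify. We determine how hard, in the favorable case where the MDP is finite and both the MDP and the data distribution are known exactly. Whether either assumption holds with a given constant is undecidable. For concentrability, this is true already with two actions, a fixed number of states, uniform data and $C=3$. The proof makes Bellman backups simulate a universal machine, although a backup can neither subtract nor switch a signal off. We also show that the best constants can be approximated, that doing so to a given relative accuracy is PSPACE-complete, and that approximating them within any constant factor is NP-hard.
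\end{abstract}

\section{Introduction}

A basic question in batch RL is whether the data at hand is good enough to learn from. The classical analyses of approximate value and policy iteration answer it with \emph{concentrability} \cite{munos2003,munos2008,chen2019}. This assumption bounds the ratio between every state-action distribution that a non-stationary policy can produce and the distribution of the data.

Liu, Swaminathan, Agarwal and Brunskill \cite{liu2020} raise two objections to it. It is strong, and it is hard to verify because it ranges over so many policies. Their Marginalized Behavior Supported (MBS) algorithms address the first objection by discarding backups from pairs whose estimated data density is below a threshold $b$. The resulting error bounds scale with $U/b$, where $U$ bounds the state-action density of every non-stationary policy at every step. A large literature has since weakened the coverage requirement further \cite{xie2021,jiang2025}. The second objection seems not to have been examined, and it applies equally to $U$. We ask: \emph{if a finite MDP and its data distribution are given exactly, can these assumptions be checked?}

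The task looks routine. At a fixed step, dynamic programming maximizes over all policies at once, so the number of policies is no obstacle. What remains is the supremum over steps, which is known to be delicate. Deciding whether a state can be occupied with probability arbitrarily close to one is PSPACE-complete \cite{doyen2019}. For other thresholds, the question is at least as hard as the Positivity problem for linear recurrences, whose decidability is open \cite{akshay2015}. To our knowledge, the decidability of the threshold question for fully observed MDPs was open as well.

\textbf{Our contributions.} We prove that no algorithm can check either assumption (Theorem~\ref{thm:exact}). With two actions, concentrability is undecidable for every rational $C>2$, and $2$ is the smallest value the coefficient can take. Our key idea is to store the configuration of a machine in the time index. The backups maintain a polynomial that touches zero exactly when the next configuration is due.

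We then turn to approximation. We show that exponentially many steps determine the best constants to any exponentially small error, and that computing them to a given relative accuracy is PSPACE-complete (Theorem~\ref{thm:pspace}). Even a constant-factor estimate is NP-hard (Theorem~\ref{thm:np}).

\section{Problem Setting}

An \emph{instance} consists of a finite state space $\Scal$ with $N$ states, a finite action space $\Acal$, a transition kernel $P$, an initial distribution $\rho$, and a data distribution $\mu$ on $\Scal\times\Acal$. All probabilities are rationals written in binary, and $L$ is the total bit length. Rewards play no role. We take $\mu$ to be positive, since a graph search finds any reachable pair outside its support.

Let $\eta^\pi_h(s)$ and $\eta^\pi_h(s,a)$ be the distributions at step $h$ under a non-stationary policy $\pi$, and set
\[
u_h(s)=\max_\pi \eta_h^\pi(s),\qquad u(s)=\sup_{h\ge0}u_h(s).
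\]
\emph{Concentrability} with constant $C$ requires $\eta_h^\pi(s,a)\le C\mu(s,a)$ for all $\pi,h,s,a$. \emph{Bounded densities} with constant $U$ \cite[Assumption 1]{liu2020} requires $\eta_h^\pi(s,a)\le U$. A policy may choose any action at step $h$, so the best constants are
\[
C^\star=\max_{s,a}\frac{u(s)}{\mu(s,a)},\qquad U^\star=\max_s u(s).
\]
All our hard instances have uniform $\mu$, so that $C^\star=|\Scal||\Acal|\,U^\star$. This is also the best MBS constant $U^\star/b$ at the threshold $b=1/(|\Scal||\Acal|)$.

Fix a target state $s^\star$. By dynamic programming, $u_h(s^\star)=\rho^\top V_h$, where
\begin{equation}\label{eq:backup}
V_0(s)=\one\{s=s^\star\},\qquad V_{h+1}(s)=(\Bcal V_h)(s):=\max_a P_{s,a}V_h ,
\end{equation}
and $P_{s,a}V=\sum_{s'}P(s'|s,a)V(s')$. The operator $\Bcal$ is monotone and does not increase distances in $\|\cdot\|_\infty$. To \emph{approximate} a number $v$ within a factor $\alpha$ means to return a number in $[v/\alpha,v]$.

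\section{Challenges for Existing Approaches}

Two examples show why the obvious checks fail. In both, $s^\star$ is followed by an absorbing sink.

\emph{A waiting room.} The initial state moves to a state $s_1$ with probability $\lambda$ per step. From $s_1$ the agent may stay or move to $s^\star$. A stationary policy occupies $s^\star$ with probability at most $\lambda$ at each step, and $u_h(s^\star)\le h\lambda$. However, $u(s^\star)=1$, because a non-stationary policy can collect the probability mass in $s_1$ and release it at once. Checking only stationary policies, or only polynomially many steps, can therefore miss a factor exponential in $L$.

\emph{Prime clocks.} The process starts in a random one of several cycles of distinct prime lengths. From the cycle of length $p$, it can reach $s^\star$ at step $h\ge1$ exactly when $p$ divides $h$. Then $u_h(s^\star)$ is the fraction of these primes that divide $h$, and it first equals one at their product.

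The usual routes to undecidability also fail. In unobserved planning \cite{madani2003}, a single action sequence drives several random branches, which can check one another. Here the agent sees the state, so each branch is optimized separately. One can instead let the recursion \eqref{eq:backup} simulate a machine, as Balaji et al.\ \cite{balaji2019} do for bounded horizons. They remove subtraction by adding a common offset to all values, and they read the answer by comparing two values. That offset depends on the computation, whereas we must compare one probability with a constant fixed in advance. Without an offset, the difficulty is monotonicity. Whenever a maximum selects a new option, all later values can only rise, so no event can cancel an earlier signal.

\section{Computing with Bellman Backups}

We describe our instances through recurrences, which two lemmas turn into MDPs.

\begin{definition}[Backup system]
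A backup system is a family of sequences $x_1,\dots,x_n$ with
\[
x_i(h+1)=\max_{w\in W_i}\sum_j w_j\,x_j(h),
\]
where each $W_i$ is a finite nonempty set of nonnegative rational vectors. The initial values are rationals of either sign. We call $x_1$ the output.
\end{definition}

\begin{lemma}[Compilation]\label{lem:compile}
In each of the following cases, a backup system can be turned in polynomial time into an MDP with a state $s^\star$ such that $u_0(s^\star)=0$ and the stated identity holds for all $h\ge0$.
\begin{enumerate}
\item[(a)] If every $w$ sums to one and $x(0)\in[0,1]^n$, then $u_{h+1}(s^\star)=x_1(h)$.
\item[(b)] If every $w$ sums to at most $\Lambda$ and $\|x(0)\|_\infty\le X$, for positive rationals $\Lambda$ and $X$, then $u_{h+1}(s^\star)=\frac12+\frac{x_1(h)}{2X\Lambda^h}$.
\end{enumerate}
The numbers of states and actions do not depend on $x(0)$.
\end{lemma}

\begin{lemma}[Normal form]\label{lem:normal}
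(a) Given $s^\star$ and an integer $K$, an MDP can be modified in time $\poly(L,K)$ so that every $u_h(s^\star)$ is unchanged and $u(s)\le1/K$ for all other states. (b) Any MDP can be turned in polynomial time into one with two actions and the same $U^\star$.
\end{lemma}

Our main construction is a timer. Fix an integer $Q\ge1$, an integer $\kappa\ge 2$, and rationals $\kappa_0,\dots,\kappa_{Q-1}\in[2,\kappa]$. Suppose that positive integers $t_0,t_1,\dots$ satisfy
\begin{equation}\label{eq:orbit}
t_{i+1}=\kappa_{t_i\bmod Q}\;t_i .
\end{equation}
Conway showed that such iterations can simulate any computation \cite{conway1987}. We want a backup system that gives a signal exactly at the times $t_1,t_2,\dots$.

Let $m=3\kappa$ and $d=m+4$, and let $\theta\in(0,1)$ be a small rational. Between times $t_i$ and $t_{i+1}$, the timer holds the Taylor coefficients, at the current time, of
\begin{equation}\label{eq:G}
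G_i(t)=(t-t_i)^2\,(t-t_{i+1})^2\,\bigl(t-(1-\theta)t_i\bigr)^m .
\end{equation}
Define constants $c_{r,k}$ by $\sum_{k=0}^d c_{r,k}y^k=y^2(y-\kappa_r+1)^2(y+\theta)^m$. Then
\begin{equation}\label{eq:fresh}
G_i(t_i+y)=\sum_{k=0}^d c_{t_i\bmod Q,\,k}\;t_i^{\,d-k}\,y^k .
\end{equation}
The coefficients to be loaded at time $t_i$ are thus fixed functions of the time. Algorithm~\ref{alg:timer} attempts to load them at every step. A large multiple of the current value $g_0$ blocks the attempt unless $g_0=0$.

\begin{algorithm}[ht]
\caption{Polynomial timer}\label{alg:timer}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\theta$, $\Gamma$
\State Let $g_k(t_0+1)$ be the coefficient of $y^k$ in $G_0(t_0+1+y)$, for $0\le k\le d$
\For{$t=t_0+1,t_0+2,\dots$}
\State $\tilde g_k\gets g_k(t)$ for $k=0,1$
\State $\tilde g_k\gets\min\bigl\{g_k(t),\ c_{t\bmod Q,\,k}\,t^{d-k}+\Gamma g_0(t)\bigr\}$ for $2\le k\le d$ \Comment{reload}
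\State $g_k(t+1)\gets\sum_{l=k}^d\binom lk\tilde g_l$ for $0\le k\le d$ \Comment{shift}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Timer]\label{lem:timer}
There are rationals $\theta\in(0,1)$ and $\Gamma>0$, depending only on $\kappa$, with the following property. For every integer $t>t_0$, we have $g_0(t)=0$ if $t\in\{t_1,t_2,\dots\}$, and $\Gamma g_0(t)\ge1$ otherwise.
\end{lemma}

Each factor in \eqref{eq:G} has a purpose. One step away from a double root, $G_i$ has order only $t^{d-2}$. This is too small to block a reload of the value or the slope, but large enough for all higher coefficients. The double roots at both ends make the value and slope of $G_i$ and $G_{i+1}$ agree at $t_{i+1}$, so those two never need reloading. The last factor ensures that a reload only lowers coefficients, which is all that a minimum can do. After a change of sign, the algorithm is a backup system.

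\section{Analysis}

We now state the main results and outline the arguments. The appendix gives the proofs in full.

\subsection{Main results for exact verification}

\begin{theorem}[Undecidability]\label{thm:exact}
For every rational $C>2$ there is an $N$ such that the following problem is undecidable: given an MDP with $N$ states and two actions, with uniform $\mu$, is $C^\star\le C$? The same holds, for some fixed $N$, for the question whether $U^\star\le1/2$. Both problems are many-one equivalent to the complement of the halting problem.
\end{theorem}

\noindent\emph{Proof sketch.} Choose \eqref{eq:orbit} so that it simulates a universal machine, with halting marked by certain residues modulo $Q$. Let $\chi(t)$ indicate these residues. By Lemma~\ref{lem:timer}, the sequence $\max\{0,\chi(t)-\Gamma g_0(t)\}$ vanishes identically if and only if the machine runs forever. Lemma~\ref{lem:compile} turns this into the statement $u(s^\star)\le1/2$, and Lemma~\ref{lem:normal} makes $s^\star$ the only state that matters. \qed

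\medskip
The condition $C>2$ is sharp. With two actions, summing $\rho(s)\le C^\star\mu(s,a)$ over all pairs gives $C^\star\ge2$. If the bound $C=2$ holds at steps $0$ and $1$, then $\rho(s)=2\mu(s,a)$ and every decision rule preserves $\rho$. The bound then holds at all steps, so this case is easy to check.

A common variant of concentrability gives less weight to later steps \cite{munos2008}. For a discount factor $\gamma\in(0,1)$, its state-action form is
\[
C_\gamma=(1-\gamma)^2\sum_{h\ge1}h\gamma^{h-1}\max_{s,a}\frac{u_h(s)}{\mu(s,a)} .
\]

\begin{corollary}[Discounted coefficients]\label{cor:disc}
For every fixed $\gamma\in(0,1)$, it is undecidable whether $C_\gamma$ is at most a given rational.
\end{corollary}

\begin{corollary}[Coverage without a proof]\label{cor:zfc}
If ZFC is consistent, there is a finite MDP with two actions and uniform data for which $C^\star\le3$ is true but has no proof in ZFC.
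\end{corollary}

\subsection{Main results for approximate verification}

By Theorem~\ref{thm:exact}, no computable function of $L$ bounds the first step at which an assumption fails. The next lemma shows that very late failures must be very small.

\begin{lemma}[Exponentially many steps suffice]\label{lem:horizon}
For every instance and $\epsilon\in(0,1)$, there is a $J\le2^{\poly(L,\log(1/\epsilon))}$ such that $\max_{h\le J}u_h(s)\ge u(s)-\epsilon$ for all $s$. The polynomial does not depend on the instance.
\end{lemma}

\begin{theorem}[Accurate approximation]\label{thm:pspace}
Given an instance and a rational $\varepsilon\in(0,1)$, both $C^\star$ and $U^\star$ can be approximated within a factor $1+\varepsilon$ in space $\poly(L,\log(1/\varepsilon))$. For every fixed $c>0$, approximating either one within $1+N^{-c}$ is PSPACE-hard, even with two actions and uniform $\mu$.
\end{theorem}

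\noindent\emph{Proof sketch.} For the upper bound, run \eqref{eq:backup} with rounding for $J$ steps. For the lower bound, prime clocks feed a shallow circuit that evaluates a formula on the binary digits of $h$. A waiting room with a small leak takes the maximum of a signal over the recent past, and a random delay takes its average. Placing these at widely separated time scales applies one quantifier to each digit. \qed

\begin{theorem}[Coarse approximation]\label{thm:np}
For every constant $\alpha\ge1$, approximating $C^\star$ or $U^\star$ within a factor $\alpha$ is NP-hard, even with two actions and uniform $\mu$.
\end{theorem}

\noindent\emph{Proof sketch.} We embed a two-prover game. The policy plays one prover, and the residues of $h$ modulo distinct primes give the answers of the other. Then $u(s^\star)$ equals the value of the game. \qed

\section{Related Work}

Concentrability goes back to Munos \cite{munos2003}. We use the form in \cite{chen2019,liu2020}. Later work replaces it by conditions on discounted occupancies \cite{xie2020} or on a single policy \cite{xie2021}; see \cite{jiang2025} for a survey. That literature asks which conditions suffice for learning. The cost of computing other constants in RL bounds is studied in \cite{conserva2022,boone2025}.

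The closest results come from probabilistic verification. Doyen, Massart and Shirmohammadi \cite{doyen2019} decide whether $u(s^\star)=1$, and Theorem~\ref{thm:exact} shows that this cannot be extended to the threshold $1/2$. Their PSPACE lower bound concerns the exact value one, while Theorem~\ref{thm:pspace} holds with an inverse polynomial gap. Balaji et al.\ \cite{balaji2019} prove that exact finite-horizon value iteration is EXPTIME-complete, and Lemma~\ref{lem:compile} follows their translation of monotone programs into MDPs. Undecidability was known for unobserved systems \cite{madani2003} and for richer temporal specifications on the sequence of distributions \cite{korthikanti2010}.

Piribauer and Baier \cite{piribauer2024} prove Positivity-hardness for many threshold problems, including problems on one-counter MDPs \cite{brazdil2010}. Our construction has a consequence there too. Raise a counter to $h\ge1$ with probability $2^{-h}$, and then run our MDP while decrementing it. The optimal probability of reaching counter zero in $s^\star$ is $\sum_{h\ge1}2^{-h}u_h(s^\star)$. By \eqref{eq:core} in the appendix, it is undecidable whether this exceeds $1/2$.

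Several tools are borrowed. Prime cycles are due to Stockmeyer and Meyer \cite{stockmeyer1973}. Je\.z and Okhotin \cite{jez2010} obtain undecidability from monotone operations on sets of integers, using a sumset operation that is not available here. Lemma~\ref{lem:horizon} uses end components \cite{dealfaro1997}, and it is a quantitative counterpart of the convergence theory for undiscounted value iteration \cite{schweitzer1979}. We know of no earlier version of the polynomial timer.

\section{Discussion \& Conclusion}

Concentrability and bounded densities cannot be verified in general, even with complete knowledge of a finite MDP. The cause is the combination of non-stationary policies with an unbounded time index. Conditions on discounted occupancies avoid it, since the largest occupancy of a pair is the value of a linear program. In particular, membership of a stationary policy in the comparator class of \cite{liu2020} is easy to check in a known MDP. Their error bounds also remain valid with any upper bound on $U^\star$, such as $U=1$. Our results limit the ability to certify a sharp constant.

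The undecidability concerns exact thresholds, and we have made no attempt to keep the number of states small. The hardness of approximation concerns $C^\star$ and $U^\star$: truncating its series approximates $C_\gamma$ in time polynomial in $L$, $1/(1-\gamma)$ and $\log(1/\varepsilon)$. We leave open whether Theorem~\ref{thm:exact} holds for ergodic MDPs, and whether $C^\star$ can be approximated within a factor $\poly(N)$ in polynomial time for general $\mu$.

\section{Broader Impact}

Guarantees for batch RL are meant to support decisions where mistakes are costly. Our results favor stating them under conditions that can be audited. The hard instances are artificial, and they do not imply that coverage is hard to assess in a particular application.

\appendix

\bigskip\noindent
Appendix~\ref{app:compile} turns backup systems into MDPs, and Appendix~\ref{app:exact} proves undecidability. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds for approximation.

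\section{From backup systems to MDPs}\label{app:compile}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
(a) The states are $1,\dots,n$, the target $s^\star$ and a sink, and the process starts in state $1$. Every action at $s^\star$ or at the sink leads to the sink. At state $i$, each $w\in W_i$ is an action that moves to $j$ with probability $w_j$. One more action, \emph{stop}, moves to $s^\star$ with probability $x_i(0)$ and to the sink otherwise. We repeat actions so that all states have equally many.

Only \emph{stop} reaches $s^\star$ in one step, so $V_1(i)=x_i(0)$. For $h\ge1$, $V_h$ vanishes at $s^\star$ and at the sink, so \emph{stop} has value zero in later backups. The other actions have nonnegative value. Hence $V_{h+1}(i)=x_i(h)$ by induction.

(b) The sequences $\bar x_i(h)=x_i(h)/(X\Lambda^h)$ form a backup system with weights $w/\Lambda$ and initial values in $[-1,1]$. Add a sequence that is constantly zero, and give it the weight that each vector lacks to sum to one. The sequences $(1+\bar x_i)/2$ then obey the same recurrences, and (a) applies.
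\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
(a) Replace every state other than $s^\star$ by $K$ copies. Split its initial mass and every transition into it evenly among the copies. The recursion \eqref{eq:backup} gives each copy the value of its original, so $u_h(s^\star)$ is unchanged. At each step, a given copy is entered with conditional probability at most $1/K$.

(b) Repeat actions until $|\Acal|=2^D$ with $D\ge1$. Replace each state by the internal nodes of a binary tree of depth $D$. The $D$ binary choices name an action, and the last choice performs its transition to the root of the next tree. At step $Dh+j$, with $0\le j<D$, the process is at depth $j$. The largest probability of a given node at that depth in the tree of $s$ is $u_h(s)$. So $U^\star$ is unchanged.
\end{proof}

\section{Proofs for exact verification}\label{app:exact}

We first verify the timer and then connect it to a universal machine.

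\subsection{Correctness of the timer}

\begin{proof}[Proof of Lemma~\ref{lem:timer}]
For polynomials in $y$, write $f\preceq g$ if each coefficient of $f$ is at most the corresponding coefficient of $g$. Choose a rational $\theta\in(0,1)$ with
\begin{equation}\label{eq:theta}
(y^2+\kappa^2)(y+\theta)^m\preceq(y+\tfrac12)^{m+2}.
\end{equation}
To see that this is possible, note that both sides are monic and that the left side is $y^{m+2}+\kappa^2y^m$ at $\theta=0$. All coefficients on the right are positive, and that of $y^m$ is $(m+2)(m+1)/8>\kappa^2$. So every non-leading inequality is strict at $\theta=0$ and persists for small $\theta$. Set $\Gamma=2^{d+3}\kappa^{2d}\theta^{-m}$.

We prove by induction on $t$ that
\begin{equation}\label{eq:inv}
\sum_{k=0}^d g_k(t)\,y^k=G_i(t+y)\qquad\text{whenever } t_i<t\le t_{i+1}.
\end{equation}
This holds at $t=t_0+1$. The shift step substitutes $y+1$ for $y$. It therefore suffices to show that $\sum_k\tilde g_ky^k$ equals $G_i(t+y)$ when $t<t_{i+1}$, and equals $G_{i+1}(t+y)$ when $t=t_{i+1}$.

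\emph{Case $t_i<t<t_{i+1}$.} The positive integers $t-t_i$ and $t_{i+1}-t$ have sum at least $t_i$, so their product is at least $t_i/2$. Also $t-(1-\theta)t_i\ge\theta t_i$ and $t_i\ge t/\kappa$. Therefore
\begin{equation}\label{eq:gate}
\Gamma g_0(t)\ \ge\ \frac{\Gamma\theta^m}{4}\Bigl(\frac t\kappa\Bigr)^{d-2}\ \ge\ 2^{d+1}(\kappa t)^{d-2}\ \ge\ 1 .
\end{equation}
Let $r=t\bmod Q$. The polynomials $G_i(t+y)$ and $\sum_kc_{r,k}t^{d-k}y^k$ are monic of degree $d$, and their roots have absolute value at most $\kappa t$. For $k\ge2$, it follows that
\[
|g_k(t)|,\ |c_{r,k}t^{d-k}|\ \le\ \binom dk(\kappa t)^{d-k}\ \le\ 2^d(\kappa t)^{d-2}.
\]
By \eqref{eq:gate}, each minimum in the reload step equals $g_k(t)$, so nothing changes.

\emph{Case $t=t_{i+1}$.} Now $g_0(t)=g_1(t)=0$, and the two lowest coefficients of $G_{i+1}(t+y)$ vanish as well. By \eqref{eq:fresh}, for $k\ge2$ the reload step takes the smaller of the coefficients of $y^k$ in $G_i(t+y)$ and $G_{i+1}(t+y)$. With $r=t\bmod Q$,
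\begin{align*}
G_{i+1}(t+y)&=y^2\bigl(y-(\kappa_r-1)t\bigr)^2(y+\theta t)^m\\
&\preceq y^2(y^2+\kappa^2t^2)(y+\theta t)^m\\
&\preceq y^2(y+t/2)^{m+2}\\
&\preceq y^2(y+t-t_i)^2\bigl(y+t-(1-\theta)t_i\bigr)^m=G_i(t+y).
\end{align*}
The second inequality is \eqref{eq:theta} rescaled by $t$, and the third uses $t_i\le t/2$. So the reload step produces exactly $G_{i+1}(t+y)$.

This proves \eqref{eq:inv}. The two cases also give the two claims about $g_0$.
\end{proof}

\subsection{Proof of the main theorem}

A FRACTRAN program is a finite list of positive rationals. In one step, it multiplies the current positive integer by the first listed rational that gives an integer. It halts if there is none.

\begin{fact}[Conway \cite{conway1987}]\label{fact:conway}
There is a fixed FRACTRAN program such that the halting problem many-one reduces to the question whether this program halts on a given positive integer.
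\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Each $u_h(s)$ is a computable rational, so a violation of either bound can be found by searching over $h$. Both problems therefore reduce to non-halting. We prove the converse.

\emph{The iteration.} Let $f_1,f_2,\dots$ be the fractions of the program in Fact~\ref{fact:conway}, in lowest terms, and let $Q$ be the product of their denominators. The fraction applied to $t$ depends only on $r=t\bmod Q$. Choose a prime $z$ that does not divide $Q$ and satisfies $zf_j\ge2$ for all $j$. Set $\kappa_r=zf_j$ if $f_j$ is applied at residue $r$. If no fraction applies, call $r$ \emph{halting} and set $\kappa_r=z$. Let $\kappa$ be an integer upper bound on these numbers.

Start \eqref{eq:orbit} at the input $t_0$. Factors of $z$ do not affect divisibility by the denominators. So $t_i$ is $z^i$ times the $i$th value of the program until it halts, and all later $t_i$ have halting residues. Thus the program halts if and only if some $t_i$ with $i\ge1$ has a halting residue.

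\emph{The backup system.} Let $\chi(t)$ be the indicator that $t$ has a halting residue. Define the output by
\[
o(t_0+1)=0,\qquad o(t+1)=\max\{0,\ \chi(t)-\Gamma g_0(t)\}.
\]
By Lemma~\ref{lem:timer}, $o$ vanishes identically if and only if the program runs forever.

For $0\le j\le d$ and each residue $r$, let $e_{r,j}(t)=t^j\,\one\{t\equiv r \pmod Q\}$. These sequences satisfy
\[
e_{r,j}(t+1)=\sum_{l\le j}\binom jl e_{r-1,l}(t),
\]
and their negatives satisfy the same recurrences. The sequences $\chi(t)$ and $-c_{t\bmod Q,k}\,t^{d-k}$ are nonnegative combinations of the $e_{r,j}$ and the $-e_{r,j}$. The reload step can be written as
\[
-\tilde g_k=\max\bigl\{-g_k(t),\ -c_{t\bmod Q,k}\,t^{d-k}+\Gamma\cdot(-g_0(t))\bigr\}.
\]
The shift step has nonnegative weights, and a nonnegative combination of maxima expands into one maximum of linear forms. Hence $o$, the $-g_k$ and the $\pm e_{r,j}$ form a backup system, indexed by $h=t-t_0-1$. Only its initial values depend on $t_0$, and they are computable.

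\emph{The MDP.} Apply Lemma~\ref{lem:compile}(b), and then Lemma~\ref{lem:normal}(a) with $K=2$. The resulting MDP has a fixed number of states and actions, and
\begin{equation}\label{eq:core}
\begin{gathered}
\max_su_h(s)=u_h(s^\star)\ge\tfrac12\quad\text{for all }h\ge1,\\
\text{with equality for all $h\ge1$ if and only if the program runs forever.}
\end{gathered}
\end{equation}
Also $\max_s u_0(s)\le1/2$. Lemma~\ref{lem:normal}(b) now proves the claim about $U^\star$, with a fixed number $N_0$ of states.

For the claim about $C^\star$, add $Z$ absorbing states and let $N=N_0+Z$. Since $C>2$, we can fix $Z$ so that $N\ge C$ and $2N/Z\le C$. Multiply the old initial distribution by $C/N$, and spread the remaining mass evenly over the new states. Take $\mu\equiv1/(2N)$. At a new state, the ratio $u(s)/\mu(s,a)$ is at most $2N/Z\le C$. Over the old states, its maximum is $2C$ times the old value of $U^\star$. So $C^\star\le C$ if and only if the program runs forever.
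\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Use the MDP in \eqref{eq:core} with uniform $\mu$. The weights in $C_\gamma$ are positive and sum to one. So $C_\gamma\le|\Scal||\Acal|/2$ if and only if the program runs forever.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zfc}]
A violation is a finite computation, so ZFC refutes every false statement of the form $C^\star\le3$. Being consistent, it proves none of them. If it proved all the true ones, then searching in parallel for a proof and for a violation would decide the problem, contradicting Theorem~\ref{thm:exact}.
\end{proof}

\section{Proofs for the approximation algorithm}\label{app:upper}

By pigeonhole, the sequence $V_h$ nearly repeats within exponentially many steps. We must show that the small errors in this repetition do not accumulate. We build a periodic sequence close to $V_h$ whose errors occur only at pairs that a policy can use a bounded expected number of times.

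\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
Fix $s^\star$, let $V_h$ be as in \eqref{eq:backup}, and let $p$ be the smallest positive entry of $P$ and $\rho$.

\emph{Recurrent pairs.} Call a vector $y\ge0$ on $\Scal\times\Acal$ a stationary flow if $\sum_ay(s',a)=\sum_{s,a}y(s,a)P(s'|s,a)$ for all $s'$. Let $E$ be the union of the supports of all stationary flows. By Farkas' lemma, there is a function $\tau$ on $\Scal$ with
\begin{equation}\label{eq:tau}
P_{s,a}\tau\le\tau(s)-\one\{(s,a)\notin E\}\qquad\text{for all }(s,a),
\end{equation}
because a certificate of infeasibility would be a stationary flow with mass outside $E$. A feasible rational linear system has a solution of polynomial bit length. After adding a constant, we may assume $0\le\tau\le\Theta$ with $\Theta=2^{\poly(L)}$.

Take a stationary flow $y$ with support exactly $E$, and consider the policy that picks actions in proportion to $y$. Its chain has a positive invariant measure on the states appearing in $E$. These states therefore split into closed irreducible classes. A class with period $\ell\le N$ splits further into $\ell$ cyclic subclasses, which we call \emph{cells}. Every pair of $E$ in a cell $B$ leads with probability one to the next cell $B^{+}$. Write $B^{+k}$ for the $k$th successor of $B$.

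Let $m_h(B)=\min_BV_h$ and $\osc_h(B)=\max_BV_h-\min_BV_h$, and put $q=p^{N^3}$. Then
\begin{equation}\label{eq:cells}
m_{h+1}(B)\ge m_h(B^+),\qquad m_{h+\ell N^2}(B)\ge m_h(B)+q\,\osc_h(B).
\end{equation}
The first inequality follows by choosing an action in $E$. For the second, the $\ell$-step chain on $B$ is primitive, so its $N^2$th power is positive by Wielandt's bound. From any state of $B$, a policy that uses only $E$ is back in $B$ after $\ell N^2$ steps. By following a suitable path, it ends at a maximizer of $V_h$ on $B$ with probability at least $q$.

\emph{A near repetition.} Let $\delta=\epsilon q/(4(1+\Theta))$ and $J=N!\,N^2\lceil1/\delta\rceil^N$. By pigeonhole, there are multiples $0\le i<j\le J$ of $N!\,N^2$ with $\|V_i-V_j\|_\infty\le\delta$. Let $n=j-i$. Since $\Bcal$ does not increase distances, $\|V_{h+n}-V_h\|_\infty\le\delta$ for all $h\ge i$. As $\ell N^2$ divides $n$, \eqref{eq:cells} gives
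\[
m_h(B)+\delta\ \ge\ m_{h+n}(B)\ \ge\ m_h(B)+q\,\osc_h(B).
\]
Thus $\osc_h(B)\le\delta/q$ for $h\ge i$. For $i\le h\le j$ and $B'=B^{+(h-i)}$, the first part of \eqref{eq:cells} also gives
\[
m_i(B')\le m_h(B)\le m_j(B')\le m_i(B')+\delta .
\]

\emph{A periodic upper bound.} For $h\ge i$, let $h'\in[i,j)$ be congruent to $h$ modulo $n$. Define
\[
w_h(s)=\begin{cases}m_i(B^{+(h-i)})&\text{if $s$ lies in the cell $B$,}\\ V_{h'}(s)&\text{if $s$ lies in no cell.}\end{cases}
\]
This sequence has period $n$. The estimates above show that $\|w_h-V_h\|_\infty\le\beta:=2\delta/q$ for $i\le h\le j$.

If $(s,a)\in E$, then $P_{s,a}w_h=w_{h+1}(s)$ exactly. For any pair and $i\le h<j$, we have $P_{s,a}w_h\le V_{h+1}(s)+\beta\le w_{h+1}(s)+2\beta$. By periodicity,
\[
P_{s,a}w_h\le w_{h+1}(s)+2\beta\,\one\{(s,a)\notin E\}\qquad\text{for all }h\ge i.
\]
Together with \eqref{eq:tau}, this gives $\Bcal(w_h+\beta+2\beta\tau)\le w_{h+1}+\beta+2\beta\tau$. Induction from $h=i$ now yields
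\[
V_h\le w_h+\beta+2\beta\tau\le V_{h'}+2\beta(1+\Theta)=V_{h'}+\epsilon\qquad\text{for all }h\ge i .
\]
Average over $\rho$, and note that $h'\le J$ and $\log J\le\poly(L,\log(1/\epsilon))$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pspace}]
Either $u(s^\star)=0$ or $u(s^\star)\ge p^N$. Apply Lemma~\ref{lem:horizon} with $\epsilon=\varepsilon p^N/4$. Run \eqref{eq:backup} for $J$ steps, rounding down after each step to a dyadic grid of spacing at most $\epsilon/J$. Record the largest value of $\rho^\top V_h$. This takes polynomial space. Since $\Bcal$ does not increase distances, the rounding errors sum to at most $\epsilon$. The result is nonnegative and lies in $[u(s^\star)-2\epsilon,\,u(s^\star)]$, so it approximates $u(s^\star)$ within $1+\varepsilon$. Repeating this for every target gives $U^\star$ and $C^\star$.
\end{proof}

\section{Proofs for hardness of approximation}\label{app:lower}

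Both reductions use the \emph{clocks} $b_{p,r}(h)=\one\{h\equiv r\pmod p\}$. They form a backup system, since $b_{p,r}(h+1)=b_{p,r-1}(h)$, and so do their complements. With uniform $\mu$, it suffices to prove hardness for $U^\star$.

\subsection{Accurate approximation}

A stochastic formula is an expression $\mathsf Q_kz_k\cdots\mathsf Q_1z_1\,\psi(z_1,\dots,z_k)$. Here $\psi$ is a 3-CNF, and each $\mathsf Q_i$ is either the maximum or the average over $\{0,1\}$. Let $\val$ denote its value.

\begin{fact}[Shamir \cite{shamir1992}; see also \cite{condon1997}]\label{fact:ip}
It is PSPACE-hard to distinguish $\val=1$ from $\val\le1/2$.
\end{fact}

This is $\mathrm{IP}=\mathrm{PSPACE}$ with public coins and perfect completeness. The verifier's final check is written as a 3-CNF, using extra innermost variables that are maximized.

Let $B$ be the least power of two with $B\ge70k$. Set $\ell_i=B^{4i}$ and $\lambda_i=1/(B\ell_i)$. Each time $h$ defines an assignment $z_i(h)=\lfloor h/\ell_i\rfloor\bmod2$. For $0\le i\le k$ and $0\le h<\ell_{k+1}$, put
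\[
\phi_i(h)=\mathsf Q_iz_i\cdots\mathsf Q_1z_1\ \psi\bigl(z_1,\dots,z_i,z_{i+1}(h),\dots,z_k(h)\bigr),
\]
and put $\phi_i(h)=0$ at all other integers. Given an input $f_0:\mathbb Z\to[0,1]$ that vanishes at negative times, define
\begin{equation}\label{eq:levels}
f_i(h)=\begin{cases}\max_{j\ge0}\,(1-\lambda_i)^jf_{i-1}(h-1-j)&\text{if $\mathsf Q_i$ is a maximum,}\\[2pt] \sum_{j\ge0}\lambda_i(1-\lambda_i)^jf_{i-1}(h-1-j)&\text{if $\mathsf Q_i$ is an average.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:scales}
Let $\Pi\ge2\ell_{k+1}$ be an integer, and let $f_0(h)=\phi_0(h\bmod\Pi)$ for $h\ge0$. Then $|\sup_hf_k(h)-\val|\le0.1$.
\end{lemma}

\begin{proof}
Let $K_i=B^2\ell_i$, so that $(1-\lambda_i)^{K_i}\le e^{-B}\le1/B$. Let $w_0=0$ and $w_i=2K_i$ for $i\ge1$, so that $w_{i-1}\le\ell_i/B$. We first treat the non-periodic input $f_0=\phi_0$, and prove by induction that for all $h$,
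\begin{equation}\label{eq:sandwich}
\min_{[h-w_i,\,h]}\phi_i-e_i\ \le\ f_i(h)\ \le\ \max_{[h-w_i,\,h]}\phi_i+e_i,\qquad e_i=\frac{6i}{B}.
\end{equation}
The case $i=0$ is immediate. For level $i\ge1$, divide $\mathbb Z$ into blocks of length $2\ell_i$ that start at multiples of $2\ell_i$. The function $\phi_{i-1}$ is constant on each half of a block. The function $\phi_i$ is constant on the block, and it equals $\mathsf Q_i$ applied to the two values of $\phi_{i-1}$. By induction, $|f_{i-1}-\phi_{i-1}|\le e_{i-1}$ except at the first $w_{i-1}$ times of each half.

Suppose $\mathsf Q_i$ is a maximum. The terms of \eqref{eq:levels} with $j\ge K_i$ are at most $1/B$. The others are at most $\max_{[h-w_i,h]}\phi_i+e_{i-1}$, because $\phi_{i-1}\le\phi_i$ and $K_i+w_{i-1}\le w_i$. For the lower bound, the interval $[h-4\ell_i,h-1]$ contains a full block. At the last time $t$ of its better half, $f_{i-1}(t)\ge\phi_i(t)-e_{i-1}$. The factor $(1-\lambda_i)^{h-1-t}$ loses at most $4\ell_i\lambda_i=4/B$.

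Suppose $\mathsf Q_i$ is an average. The plain mean of $f_{i-1}$ over a full block is within $e_{i-1}+1/B$ of $\phi_i$. Within a block, the smallest geometric weight is at least $1-2/B$ times the largest. So the weighted mean over the block is within $e_{i-1}+3/B$ of $\phi_i$. The full blocks inside $[h-w_i,h-1]$ carry all of the weight except at most $2\ell_i\lambda_i+(1-\lambda_i)^{K_i}\le3/B$. This proves \eqref{eq:sandwich}.

Now $\phi_k=\val$ on $[0,\ell_{k+1})$, and $w_k<\ell_{k+1}$. Hence $f_k\le\val+6k/B$ everywhere, and $f_k(\ell_{k+1}-1)\ge\val-6k/B$.

Finally, pass to the periodic input. It agrees with $\phi_0$ before time $\Pi$, so the lower bound is unchanged. If two inputs to level $i$ differ by at most $e$ on the last $K_i$ steps, their outputs differ by at most $e+1/B$. Since $\sum_iK_i\le\ell_{k+1}$, the values of $f_0$ on $[h-\ell_{k+1},h]$ determine $f_k(h)$ up to $k/B$. Because $\Pi\ge2\ell_{k+1}$, every such window of the periodic input is a translate of a window of $\phi_0$. The total error is at most $7k/B\le0.1$.
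\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pspace}]
Let $\Pi$ be the product of the first $n=\log_2(2\ell_{k+1})$ primes, so that $\Pi\ge2\ell_{k+1}$. We compute $\phi_0(h\bmod\Pi)$ from the clocks of these primes by a Boolean circuit.

By the Chinese remainder theorem, $h$ is congruent modulo $\Pi$ to a sum of $n$ numbers in $[0,\Pi)$, each looked up from one residue. The circuit adds these numbers, compares the sum with $0,\Pi,\dots,(n-1)\Pi$, and subtracts the appropriate multiple. It then checks that the result is below $\ell_{k+1}$ and evaluates $\psi$ on the relevant bits. Lookup, iterated addition, comparison and 3-CNF evaluation all have fan-in-two circuits of logarithmic depth, constructible in polynomial time (see \cite{beame1986}). Push negations to the inputs, and pad the circuit into $D$ layers of AND and OR gates. Then $\xi=3^{-D}$ is inverse polynomial in the size of the formula.

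Represent each gate by a sequence with initial value zero. If a gate in layer $j$ has inputs $x$ and $x'$, its next value is
\[
\tfrac13\max\{x,x'\}\quad\text{for OR},\qquad \max\bigl\{0,\tfrac13(x+x'+\nu_j)\bigr\}\quad\text{for AND},
\]
where $\nu_j$ is a sequence constantly equal to $-3^{-(j-1)}$. By induction, the gate holds zero before time $j$. At time $h\ge j$, it holds $3^{-j}$ times its Boolean value on the clocks of time $h-j$. So the last gate holds $\xi f_0(h-D)$, with $f_0$ as in Lemma~\ref{lem:scales}.

The operations \eqref{eq:levels} are given by zero initial values and the homogeneous recurrences
\[
f_i(h+1)=\max\{f_{i-1}(h),(1-\lambda_i)f_i(h)\}\quad\text{or}\quad f_i(h+1)=\lambda_if_{i-1}(h)+(1-\lambda_i)f_i(h).
\]
Attaching these to the last gate gives a backup system of polynomial bit length with output $\xi f_k(h-D)$. Apply Lemma~\ref{lem:compile}(b) with $\Lambda=X=1$, and then Lemma~\ref{lem:normal} with $K=2$. We obtain a two-action MDP with
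\[
U^\star=\tfrac12\bigl(1+\xi\sup_hf_k(h)\bigr).
\]
By Lemma~\ref{lem:scales}, $U^\star\ge\frac12(1+0.9\xi)$ if $\val=1$, and $U^\star\le\frac12(1+0.6\xi)$ if $\val\le1/2$. The ratio of these bounds exceeds $1+\xi/6$. Add polynomially many unreachable states so that $N^{-c}<\xi/6$, and apply Fact~\ref{fact:ip}.
\end{proof}

\subsection{Coarse approximation}

A label cover instance has a bipartite graph with edge set $\mathcal E$ and no isolated vertices, an alphabet $\Sigma=\{0,\dots,q-1\}$, and a relation $R_e\subseteq\Sigma^2$ for each edge $e$. Its value is the largest fraction of the relations that a labeling of the vertices can satisfy.

\begin{fact}[\cite{arora1998,raz1998}]\label{fact:pcp}
For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Give the right vertices $j$ distinct primes $p_j\ge q$ of polynomial size. For each edge $e=(i,j)$, each label $\sigma$ and each left vertex $i$, define sequences with initial value zero by
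\begin{align*}
y_{e,\sigma}(h+1)&=\max_{\sigma':(\sigma,\sigma')\in R_e}b_{p_j,\sigma'}(h),\\
z_i(h+1)&=\max_\sigma\frac1{\deg i}\sum_{e\ni i}y_{e,\sigma}(h),\\
o(h+1)&=\sum_i\frac{\deg i}{|\mathcal E|}\,z_i(h).
\end{align*}
An empty maximum is read from a sequence that is constantly zero.

The output $o$ vanishes before time $3$. The number $o(h+3)$ is the largest fraction of relations satisfiable when each right vertex $j$ has the label $h\bmod p_j$, where a label outside $\Sigma$ satisfies nothing. By the Chinese remainder theorem, every labeling of the right vertices occurs for some $h$. So $\sup_ho(h)$ is the value of the instance.

Choose an integer $K>\alpha$, and use Fact~\ref{fact:pcp} with $\delta=1/K$. Lemmas~\ref{lem:compile}(a) and~\ref{lem:normal} give a two-action MDP with $U^\star=1$ in one case and $U^\star\le1/K$ in the other. An approximation within a factor $\alpha$ distinguishes the two.
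\end{proof}

\end{document}
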